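# Stagewise density estimation with an unrestricted Gaussian dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the stagewise $L_2$ minimization estimator of Klemelä (2007) when the dictionary contains every spherical Gaussian density, with no restriction on the mean or the variance. The empirical risk is unbounded below on the convex hull of this dictionary, and the known error bounds do not apply. We show that the estimator regularizes itself. With $n$ observations and $M$ components its variance term has order $(M/n)^2$, the square of what a count of parameters suggests. A matching lower bound holds on average over the stages. The estimator is consistent for every bounded density when $M\to\infty$ and $M/n\to0$. With a suitable $M$ it attains, up to a logarithm and in every dimension, the minimax squared error $n^{-2/3}$ over mixtures with summable peak heights. It attains the exact minimax rate over weighted Hölder classes of order $s<d$.

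**Keywords** Empirical risk minimization · Gaussian mixtures · Greedy algorithms · Implicit regularization · Minimax rates

## 1 Introduction

Let $X^1,\dots,X^n$ be independent observations from a bounded density $f$ on $\mathbf R^d$. The stagewise estimator of Klemelä (2007) builds a mixture one component at a time. The weights are fixed in advance, and each component is taken from a dictionary so as to minimize the $L_2$ empirical risk. In Klemelä's theory the dictionary is the regularizer. It must be bounded and have small entropy, and then the variance bound is free of the number $M$ of components.

When comparing the method with boosting, Klemelä remarks that the stagewise criterion contains the squared norm of the new component, and that this term discourages narrow components. We ask whether this term alone is enough. *What does the estimator do when it may use every Gaussian, however narrow?*

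We show that it remains well defined for about $2^{-d/2}n$ stages, and that $M$ becomes its only smoothing parameter. Its mean integrated squared error is bounded by bias terms plus
$$\frac1M\int\sigma^{-d}\,dQ+\Big(\frac Mn\Big)^2,$$
where $Q$ is the mixing distribution of an approximating mixture and $\sigma$ is the scale of a component. The estimator fits $(d+1)M$ free parameters, so one would expect $M/n$ as the second term. The square comes from the heat equation. Because the new component cannot be improved by widening it, each stage dissipates a definite amount of Sobolev energy, and this pays for the high frequency part of the noise.

Earlier bounds for stagewise estimators are of two kinds. Li and Barron (2000) count parameters and obtain the order $1/M+M\log n/n$. Barron, Cohen, Dahmen, and DeVore (2008) obtain the same order in regression. Rakhlin, Panchenko, and Mukherjee (2005), Klemelä (2007), Naito and Eguchi (2013), and Nishida and Naito (2021) take a supremum of the empirical process over the dictionary, which leads to $1/M+n^{-1/2}$. Neither form goes below $n^{-1/2}$ for any $M$. The bound $1/M+(M/n)^2$ reaches $n^{-2/3}$. We show that this is the minimax order, up to a logarithm, for a class of mixtures with arbitrarily narrow components.

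Other Gaussian mixture estimators control the variances explicitly, since the likelihood is otherwise unbounded (Kiefer and Wolfowitz, 1956). Saha and Guntuboyina (2020) and Giard, De Castro, and Marteau (2025) obtain nearly parametric rates when a lower bound for the variances is known. Kruijer, Rousseau, and van der Vaart (2010) and Maugis-Rabusseau and Michel (2013) obtain Hölder rates up to logarithms by means of a prior or a penalized sieve. The self-regularization found by Polyanskiy and Wu (2020) concerns the number of components when the variance is fixed. Here there is no constraint, prior, added penalty, or presmoothing.

Section 2 defines the estimator, Section 3 states the bounds, and Section 4 gives two examples. Proofs are in Section 5 and the appendices, and Section 6 discusses what is left open.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2(\mathbf R^d)$, and $H^r$ for the $L_2$ Sobolev space. We put $P_n(v)=n^{-1}\sum_iv(X^i)$ and $\nu_n(v)=P_n(v)-\langle f,v\rangle$. The positive constants $c,C$ may change from line to line.

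## 2 Definition of the estimator and related methods

### 2.1 Definition of the estimator

Let $\phi_{\mu,t}$ be the Gaussian density with mean $\mu$ and covariance $tI$, and let $\phi_t=\phi_{0,t}$. Then $\langle\phi_{\mu,t},\phi_{\mu,u}\rangle=N(t+u)$, where $N(u)=(2\pi u)^{-d/2}$. The dictionary and the empirical risk are
$$\mathcal D=\{\phi_{\mu,t}:\mu\in\mathbf R^d,\ t>0\},\qquad\gamma_n(g)=-2P_n(g)+\|g\|^2 .$$

**Definition 1.** Let $\pi_k=2/(k+1)$ and $\hat f_0=0$. For $k=1,\dots,M$ put
$$\hat f_k=(1-\pi_k)\hat f_{k-1}+\pi_k\tilde\phi_k,$$
where $\tilde\phi_k\in\mathcal D$ is chosen measurably so as to minimize $\gamma_n(\hat f_k)$.

This is Klemelä's estimator with Klemelä's weights, indexed so that $\hat f_k$ has $k$ components. Equivalently, $\tilde\phi_k$ maximizes
$$S_k(\phi)=2\ell_k(\phi)-\pi_k\|\phi\|^2,\qquad\ell_k(v)=P_n(v)-(1-\pi_k)\langle\hat f_{k-1},v\rangle. \tag{1}$$
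We write $A_k=\sup_{\mathcal D}S_k$.

**Proposition 1.** *Almost surely, $A_k$ is positive and attained when $k+1<2^{-d/2}n$. When $k+1>2^{-d/2}n$ we have $A_k=\infty$, whatever the earlier components are.*

*Proof:* The observations are almost surely distinct. Hence, as $t\to0$,
$$S_k(\phi_{\mu,t})\le N(t)(2/n-2^{-d/2}\pi_k)+o(1)$$
uniformly in $\mu$, with equality up to $O(1)$ at $\mu=X^1$. This gives the second claim, and shows that $S_k\to-\infty$ as $t\to0$ in the first case. As $t\to\infty$ we have $S_k(\phi_t)/N(t)\to\pi_k(2-2^{-d/2})$, so $A_k>0$. Finally, $S_k(\phi_{\mu,t})\le2P_n(\phi_{\mu,t})$, which tends to zero as $|\mu|+t\to\infty$ with $t$ bounded below. Thus in the first case the sets $\{S_k\ge a\}$, $a>0$, are compact. □

### 2.2 Related methods

*Boosting.* The $L_2$ boosting estimator of Klemelä (2007) maximizes $\ell_k$ instead of $S_k$. Since $\ell_k(\phi_{X^1,t})\to\infty$ as $t\to0$, it cannot take a single step in $\mathcal D$.

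*Minimization over mixtures.* Give $\phi_{X^1,t}$ a fixed positive weight smaller than $2^{1+d/2}/n$ and let $t\to0$. Then $\gamma_n\to-\infty$. So neither minimization over the convex hull nor joint optimization of the new component and its weight is possible. The fixed weights are essential here.

## 3 Error bounds

### 3.1 A non-asymptotic error bound

For a finite positive measure $Q$ on $\mathbf R^d\times(0,\infty)$ put
$$g_Q=\int\phi_{\mu,t}\,dQ,\qquad K(Q)=\int t^{-d/2}\,dQ .$$
We call $g_Q$ a *mixture of height* $K(Q)$. Up to a constant factor, $K(Q)$ is the sum of the peak heights of the weighted components.

For $h>0$ and $0<\alpha\le1/2$ let
$$T=(I-h^2\Delta/2)^\alpha$$
be the operator with Fourier multiplier $(1+h^2|\omega|^2/2)^\alpha$. It is close to the identity at frequencies well below $1/h$.

**Theorem 1.** *There are constants $c_0,C$, depending only on $d$, with the following property. Let $\|f\|_\infty\le B$, $0<\alpha\le1/2$, and*
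$$1\le M\le c_0\alpha n,\qquad0<h^d\le\frac{\alpha^2n}{BM^2}. \tag{2}$$
*Then for every $g\in H^{2\alpha}$ with $\|g\|_\infty\le B$, and every probability measure $Q$,*
$$E\|\hat f_M-f\|^2\le C\Big\{\Big(\frac nM\Big)^{4\alpha/d}\|f-g\|^2+\|Tg-g_Q\|^2+\frac{K(Q)}M+\frac1{nh^d}\Big\}. \tag{3}$$

Theorem 1 is proved in Sections 5.1 and 5.2.

*Remark 1.* The estimator does not use $\alpha,h,g$ or $Q$. The first two terms of (3) are bias terms, the third is the approximation term, and the last is the variance term. For the largest admissible $h$ the variance term equals $B\alpha^{-2}(M/n)^2$.

**Corollary 1.** *If $f$ is bounded, $M\to\infty$, and $M/n\to0$, then $E\|\hat f_M-f\|^2\to0$.*

*Proof:* Take $\alpha=1/\log(n/M)$ and $h^d=\min\{\alpha^2n/(BM^2),n^{-1/2}\}$. Then (2) holds for large $n$, $h\to0$, and $nh^d\to\infty$. Fix $t>0$ and take $g=g_Q=f*\phi_t$, so that $K(Q)=t^{-d/2}$ and $\|Tg-g\|\le h^2\|\Delta g\|$. The upper limit of the risk is at most $C\|f-f*\phi_t\|^2$. Let $t\to0$. □

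The order $(M/n)^2$ cannot be improved, even at a single density. Define the averaged risk
$$\bar R_M=M^{-4}\sum_{k=1}^Mk^3E\|\hat f_k-f\|^2 .$$

**Theorem 2.** *Let $f$ be a bounded density in $H^r$ for some $r>0$. There is $c=c(f)>0$ such that, if $M/\sqrt n\to\infty$ and $M\le cn$, then $\bar R_M\ge c(M/n)^2$ for all large $n$.*

Theorem 2 is proved in Section 5.3.

### 3.2 Rates of convergence

#### 3.2.1 Mixtures of bounded height

For $R\ge1$ and $L\ge2$, let $\mathcal F(R,L)$ consist of the densities $g_Q$ such that $Q$ is concentrated on $\{|\mu|\le R,\ 0<t\le R^2\}$ and $K(Q)\le L$. There is no lower bound on the variances.

**Corollary 2.** *The following bounds hold for all large $n$.*

1. *If $f=g_Q$ and $Q$ is concentrated on $\{t\ge t_0\}$, $t_0>0$, then for $M\le c_0n/2$,*
$$E\|\hat f_M-f\|^2\le C(d,t_0)\{M^{-1}+(M/n)^2\}.$$
2. *For $M\le c_0n/(\log n)^{1+d/2}$,*
$$\sup_{f\in\mathcal F(R,L)}E\|\hat f_M-f\|^2\le C(d,R,L)\{M^{-1}+(\log n)^{d+2}(M/n)^2\}.$$
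*In particular, $M\asymp n^{2/3}(\log n)^{-(d+2)/3}$ gives the order $n^{-2/3}(\log n)^{(d+2)/3}$.*

**Proposition 2.** *For all large $n$, every estimator $\tilde f$ satisfies $\sup_{\mathcal F(R,L)}E\|\tilde f-f\|^2\ge c(d)\,n^{-2/3}$.*

The proofs are in Section 5.4 and Appendix B.

*Remark 2.* Signed sums of Gaussians with summable peak heights form the bump algebra of Meyer (1992). In the one dimensional white noise model its minimax order $n^{-2/3}$ is known, and is attained by wavelet shrinkage (Donoho and Johnstone, 1998). What is new in Corollary 2 is that an unpenalized greedy mixture reaches this exponent, in every dimension.

#### 3.2.2 Hölder classes

Let $s,\beta>0$, $m=\lceil s\rceil-1$, and $w(x)=(1+|x|)^{-d-\beta}$. Let $\mathcal H(s,\beta,L)$ consist of the densities with $f\ge w/L$, $|D^\gamma f|\le Lw$ for $|\gamma|\le m$, and
$$|D^\gamma f(x+y)-D^\gamma f(x)|\le Lw(x)|y|^{s-m},\qquad|\gamma|=m,\ |y|\le1 .$$

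**Corollary 3.** *If $0<s<d$ and $M\asymp n^{(s+d)/(2s+d)}$, then*
$$\sup_{f\in\mathcal H(s,\beta,L)}E\|\hat f_M-f\|^2=O\big(n^{-2s/(2s+d)}\big).$$

The proof is in Section 5.5.

*Remark 3.* This is the classical minimax order, with no logarithmic factor. For large $L$ the class contains the usual families of local perturbations that give the lower bound (Tsybakov, 2009, Chapter 2). With a $\delta$-net of a Hölder ball as the dictionary, Remark 10 of Klemelä (2007) gives the squared error $n^{-2s/(4s+d)}$.

## 4 Illustrations

### 4.1 The standard Gaussian density

Let $f=\phi_1$, which is itself in the dictionary. Corollary 2 and Theorem 2 give
$$\bar R_M\asymp(M/n)^2,\qquad n^{2/3}\le M\le cn .$$
The estimator therefore overfits, but slowly. With $M=n^{3/4}$ freely fitted components the error has order $n^{-1/2}$, whereas the number of parameters divided by $n$ has order $n^{-1/4}$.

### 4.2 A density with one claw

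Let $f=(1-\sigma^d)\phi_1+\sigma^d\phi_{\sigma^2}$ with $\sigma^d=n^{-1/2}$. Then $f\in\mathcal F(1,2)$, so the stagewise estimator has error at most $n^{-2/3}$, up to a logarithmic factor.

Every kernel estimator with a nonrandom kernel and bandwidth does worse. Let $F$ and $\kappa$ be the Fourier transforms of $f$ and of the scaled kernel. The risk is
$$(2\pi)^{-d}\int\big\{|1-\kappa|^2|F|^2+|\kappa|^2(1-|F|^2)/n\big\}.$$
On $2\le|\omega|\le1/\sigma$ we have $1/(en)\le|F|^2\le1/2$ for large $n$, so the integrand is at least $c/n$ there. The risk is thus at least $cn^{-1/2}$.

## 5 Proofs

Section 5.1 shows that the estimator tracks any function $p$ which is close to the empirical measure in a suitable weak sense. Section 5.2 constructs such a function. In these two sections the constants depend only on $d$.

*Proof of Theorem 1:* Apply Lemma 2 to the function $p=g+\xi$ of Lemma 3. Since $\|\xi\|\le\|T\xi\|$,
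$$\|\hat f_M-f\|\le\|f-g\|+2\|T\xi\|+\|Tg-g_Q\|+\sqrt{3K(Q)/M}.$$
Square, take expectations, and use (11). □

*Notation.* Put $\|v\|_T^2=\langle v,Tv\rangle$, so that $\|v\|_T\ge\|v\|$. Let
$$\Lambda(du)=\frac{\alpha}{\Gamma(1-\alpha)}h^{2\alpha}u^{-1-\alpha}e^{-u/h^2}du,\qquad u>0 .$$
The subordination formula $(1+h^2\lambda)^\alpha=1+\int(1-e^{-u\lambda})\Lambda(du)$, with $\lambda=|\omega|^2/2$, gives
$$T\phi_{\mu,t}=\phi_{\mu,t}+\int(\phi_{\mu,t}-\phi_{\mu,t+u})\,\Lambda(du). \tag{4}$$
The integral converges in $L_1$ and uniformly. We have $1\le\Gamma(1-\alpha)\le\sqrt\pi$ and
$$\int u\,\Lambda(du)=\alpha h^2,\qquad\Lambda((v,\infty))\le(h^2/v)^\alpha e^{-v/h^2}. \tag{5}$$

### 5.1 Dissipation of Sobolev energy

The algorithm minimizes an $L_2$ criterion. The first lemma shows that the chosen component scores even better in the stronger norm $\|\cdot\|_T$. Put
$$D(t)=\int\{N(2t+u)-N(2t+2u)\}\,\Lambda(du).$$

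**Lemma 1.** *If $\tilde\phi_k=\phi_{\mu,t}$, then*
$$2\ell_k(T\tilde\phi_k)-\pi_k\|\tilde\phi_k\|_T^2\ge A_k+\pi_kD(t). \tag{6}$$
*Moreover, for all $t>0$,*
$$D(t)\ge c\,\alpha\,t^{-d/2}\min\{(h^2/t)^\alpha,\ h^2/t\}. \tag{7}$$

*Proof:* The inequality $S_k(\phi_{\mu,t})\ge S_k(\phi_{\mu,t+u})$ reads
$$2\ell_k(\phi_{\mu,t}-\phi_{\mu,t+u})\ge\pi_k\{N(2t)-N(2t+2u)\}.$$
By (4), the left side of (6) equals
$$A_k+\int\big[2\ell_k(\phi_{\mu,t}-\phi_{\mu,t+u})-\pi_k\{N(2t)-N(2t+u)\}\big]\Lambda(du),$$
and (6) follows.

The integrand of $D(t)$ is nonnegative. Let $v=\min(t,h^2)$. On $[v/2,v]$ the integrand is at least $ct^{-d/2}v/t$, and $\Lambda([v/2,v])\ge c\alpha(h^2/v)^\alpha$. This gives (7). □

The next lemma combines Lemma 1 with the averaging argument of Jones (1992) and Barron (1993).

**Lemma 2.** *Suppose that $p\in H^{2\alpha}$ satisfies, for every $\phi=\phi_{\mu,t}\in\mathcal D$,*
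$$2|P_n(T\phi)-\langle p,T\phi\rangle|\le\pi_MD(t),\qquad2|P_n(\phi)-\langle p,\phi\rangle|\le\pi_Mt^{-d/2}. \tag{8}$$
*Then, for every probability measure $Q$,*
$$\|\hat f_M-p\|_T\le\|Tp-g_Q\|+\sqrt{3K(Q)/M}.$$

*Proof:* Put $r_k=p-\hat f_k$ and
$$y_k=p-(1-\pi_k)\hat f_{k-1}=(1-\pi_k)r_{k-1}+\pi_kp .$$
Since $\pi_k\ge\pi_M$, (6) and the first part of (8) give
$$2\langle y_k,T\tilde\phi_k\rangle-\pi_k\|\tilde\phi_k\|_T^2\ge A_k .$$
As $r_k=y_k-\pi_k\tilde\phi_k$, this means that
$$\|r_k\|_T^2+\pi_kA_k\le\|y_k\|_T^2=(1-\pi_k)^2\|r_{k-1}\|_T^2+2\pi_k\langle y_k,Tp\rangle-\pi_k^2\|p\|_T^2. \tag{9}$$
By the second part of (8), $A_k\ge S_k(\phi_{\mu,t})\ge2\langle y_k,\phi_{\mu,t}\rangle-2\pi_kt^{-d/2}$. We may assume $K(Q)<\infty$, and integration gives
$$A_k\ge2\langle y_k,g_Q\rangle-2\pi_kK(Q). \tag{10}$$

Let $\varepsilon=\|Tp-g_Q\|$. Then
$$\langle y_k,Tp-g_Q\rangle\le\varepsilon\{(1-\pi_k)\|r_{k-1}\|_T+\pi_k\|p\|_T\},$$
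and $2\varepsilon\|p\|_T-\|p\|_T^2\le\varepsilon^2$. Hence (9) and (10) yield
$$\|r_k\|_T^2\le\{(1-\pi_k)\|r_{k-1}\|_T+\pi_k\varepsilon\}^2+2\pi_k^2K(Q).$$
Put $W_k=k(k+1)/2$, so that $W_k\pi_k=k$ and $W_k(1-\pi_k)=W_{k-1}$. The numbers $x_k=W_k\|r_k\|_T$ satisfy $x_0=0$ and $x_k^2\le(x_{k-1}+k\varepsilon)^2+2k^2K(Q)$. By induction,
$$x_k\le W_k\varepsilon+\Big(2K(Q)\sum_{j\le k}j^2\Big)^{1/2}.$$
It remains to note that $\sum_{j\le M}j^2\le4W_M^2/(3M)$. □

### 5.2 A surrogate for the empirical measure

We construct $p$ by thresholding, in the manner of Donoho, Johnstone, Kerkyacharian, and Picard (1996). The thresholds are dictated by (8), and the function serves only in the proof.

**Lemma 3.** *Under the assumptions of Theorem 1 there is a random $\xi\in H^{2\alpha}$ such that $p=g+\xi$ satisfies (8) almost surely, and*
$$E\|T\xi\|^2\le C\{(n/M)^{4\alpha/d}\|f-g\|^2+(nh^d)^{-1}\}. \tag{11}$$

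*Proof:* Fix smooth real even functions $\chi_0,\chi$, supported in $\{|\omega|\le2\}$ and $\{1/2\le|\omega|\le2\}$ respectively, such that $\chi_0(\omega)^2+\sum_{j\ge1}\chi(2^{-j}\omega)^2=1$. Put $h_j=2^{-j}h$. Let $\psi_0$ have Fourier transform $\chi_0(h\omega)$, and let $\psi_j$, $j\ge1$, have Fourier transform $\chi(h_j\omega)$. Define
$$Z_j(x)=\nu_n(\psi_j(x-\cdot)),\qquad Y_j=\psi_j*(f-g),\qquad\lambda_j=\eta\alpha\pi_Mh_j^{-d},$$
where $\eta=\eta(d)$ is chosen below. Put $Z_0'=Z_0$ and $Y_0'=Y_0$. For $j\ge1$ put $Z_j'=Z_j1\{|Z_j|>\lambda_j\}$ and $Y_j'=Y_j1\{|Y_j|>\lambda_j\}$. Finally, let
$$\xi=\sum_{j\ge0}\psi_j*(Z_j'+Y_j').$$
The Cauchy–Schwarz inequality at each frequency gives
$$\|T\xi\|^2\le C\sum_{j\ge0}2^{4\alpha j}\big(\|Z_j'\|^2+\|Y_j'\|^2\big). \tag{12}$$
We show below that the right side has finite expectation. Hence the series for $\xi$ converges in $H^{2\alpha}$ almost surely.

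*Verification of (8).* For a Schwartz function $v$,
$$|P_n(v)-\langle p,v\rangle|=\Big|\sum_{j\ge1}\langle Z_j-Z_j'+Y_j-Y_j',\psi_j*v\rangle\Big|\le2\sum_{j\ge1}\lambda_j\|\psi_j*v\|_1 .$$
Let $z_j=t/h_j^2$. At the frequency $\omega/h_j$ the Fourier transform of $\psi_j*T\phi_t$ equals
$$\chi(\omega)\,(1+4^j|\omega|^2/2)^\alpha\,e^{-z_j|\omega|^2/2}.$$
This function has fixed compact support, and its derivatives up to order $d+1$ are bounded by $C4^{\alpha j}(1+z_j)^{-d-1}$. The same bound therefore holds for $\|\psi_j*T\phi_{\mu,t}\|_1$. Consequently
$$|P_n(T\phi_{\mu,t})-\langle p,T\phi_{\mu,t}\rangle|\le C\eta\alpha\pi_M\,t^{-d/2}(h^2/t)^\alpha\sum_{j\ge1}\frac{z_j^{d/2+\alpha}}{(1+z_j)^{d+1}} .$$
The sum is always at most $C$, and it is at most $C(h^2/t)^{1-\alpha}$ when $t\ge h^2$. By (7), the first part of (8) holds if $\eta$ is small. The same calculation without $T$ gives the second part. We now fix $\eta$.

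*The bias part of (12).* We have $|Y_j|\le CB$. If $j\ge1$ and $Y_j'\ne0$, then $\lambda_j\le CB$, so that $2^{jd}\le CBMh^d/\alpha\le Cn/M$ by (2). Since $\sum_j\|Y_j\|^2=\|f-g\|^2$, these terms contribute at most $C(n/M)^{4\alpha/d}\|f-g\|^2$.

*The noise part of (12).* First, $E\|Z_0\|^2\le\|\psi_0\|^2/n=C/(nh^d)$. For $j\ge1$ write $Z_j(x)=a_jU(x)$, where $a_j=2\|\psi_j\|_\infty/n=Ch_j^{-d}/n$. Then $U(x)$ is a sum of independent centered variables bounded by one. Its variance $V(x)$ satisfies
$$V(x)\le CnBh_j^d,\qquad\int V\le Cnh_j^d .$$
The threshold $\tau=\lambda_j/a_j$ is at least $c\alpha n/M$. Thus $\tau\ge5$ if $c_0$ is small, and $V(x)/\tau^2\le C2^{-jd}$ by (2). We also take $c_0$ small enough for Proposition 1 to apply.

For such sums, and $\tau\ge5$, Appendix A shows that
$$E\,U^21\{|U|>\tau\}\le CV(V/\tau^2)^4. \tag{13}$$
Hence
$$E\|Z_j'\|^2\le Ca_j^2\,nh_j^d\,2^{-4jd}\le C2^{-3jd}/(nh^d).$$
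Since $4\alpha\le2<3d$, the series in (12) converges, and (11) follows. □

### 5.3 Proof of Theorem 2

Constants may now depend on $f$. Fix $\alpha\le1/2$ with $f\in H^{2\alpha}$. Put $\rho=M/n$ and $h^d=\alpha^2n/(BM^2)$, so that $h\to0$. Lemma 3 with $g=f$ gives $p=f+\xi$ with $E\|T\xi\|^2\le C\rho^2$ and $E\|Tp\|^2\le C$.

Let $q_1,\dots,q_M$ be the probability weights proportional to $kW_k$, so that $q_k\le Ck^3/M^4$. Put
$$v_k=f-(1-\pi_k)\hat f_{k-1},\qquad\mathcal E^2=\sum_kq_kE\|v_k\|^2 .$$
Since $v_k=(1-\pi_k)(f-\hat f_{k-1})+\pi_kf$, we have $\mathcal E^2\le C(\bar R_M+M^{-2})$. As $1/M=o(\rho)$, it suffices to prove $\mathcal E\ge c\rho$.

Multiply (9) by $W_k^2$ and sum over $k$. Since $y_k=v_k+\xi$, we get
$$\sum_kq_kA_k\le2\sum_kq_k\langle v_k,Tp\rangle+2\langle\xi,T\xi\rangle+2\langle T\xi,f\rangle .$$
The term $j=0$ of $\xi$ has mean zero. The rest of $\xi$ has frequencies $|\omega|\ge1/h$ and also obeys (11). The $L_2$ norm of $f$ at those frequencies tends to zero, so $E\langle T\xi,f\rangle=o(\rho)$. Thus
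$$\sum_kq_kEA_k\le C\mathcal E+C\rho^2+o(\rho). \tag{14}$$

Fix $a\ge1$, define $t$ by $t^{d/2}=an/M^2$, and put $\zeta(x)=\nu_n(\phi_{x,t})$. From $S_k(\phi_{x,t})\le A_k$ and $A_k>0$ we get
$$2\zeta(x)_+\le A_k+\pi_kt^{-d/2}+2|\phi_t*v_k(x)| .$$
Integrate against $f$, take expectations, and average over $k$. Since $2E\zeta_+=E|\zeta|$, (14) gives
$$\int E|\zeta|\,f\le C\mathcal E+C\rho^2+o(\rho)+C\rho/a. \tag{15}$$

We have $t\to0$ and $nt^{d/2}=a/\rho^2\ge1$. At Lebesgue points of $f$,
$$nt^{d/2}E\zeta(x)^2=(4\pi)^{-d/2}(\phi_{t/2}*f)(x)-t^{d/2}(\phi_t*f)(x)^2\to(4\pi)^{-d/2}f(x).$$
Also,
$$E\zeta^4\le3(E\zeta^2)^2+Cn^{-3}t^{-3d/2}\le C(nt^{d/2})^{-2}.$$
Hölder's inequality gives $E|\zeta|\ge(E\zeta^2)^{3/2}(E\zeta^4)^{-1/2}$. By Fatou's lemma the left side of (15) is eventually at least $c_1\rho/\sqrt a$, where $c_1$ does not depend on $a$. Choose $a$ large, and then the upper bound on $\rho$ small. Then (15) gives $\mathcal E\ge c\rho$. □

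### 5.4 Proof of Corollary 2

We must show that $Tg$ is nearly a mixture of bounded height. For a wide component the negative part created by $T$ is negligible.

**Lemma 4.** *If $t\ge h^2$, then $T\phi_{\mu,t}=\frac12\phi_{\mu,t}+v+e$, where $v$ is a mixture of height at most $Ct^{-d/2}$, and $\|e\|_1+t^{d/4}\|e\|\le C\exp(-c\sqrt t/h)$.*

*Proof:* By translation and scaling we may take $\mu=0$ and $t=2$. Put $\kappa=T\phi_1-\phi_1/2$, $v=\phi_1*\kappa_+$, and $e=-\phi_1*\kappa_-$. As $\int\kappa=1/2$, it suffices to show that $\|\kappa_-\|_1\le C\exp(-c/h)$. By (4) and (5),
$$\kappa\ge-\int\big[\phi_{1+u}-(1+u/h^2)\phi_1\big]\Lambda(du).$$
Since $\phi_{1+u}\le\exp(u|x|^2/2)\phi_1$, the bracket is at most $u|x|^2\phi_{1+u}/2$. For $u\le h$ it can be positive only where
$$|x|^2>(2/u)\log(1+u/h^2)\ge(2/h)\log(1+1/h)\ge c/h .$$
Its positive part then has integral at most $Cu\exp(-c/h)$. The range $u>h$ contributes at most $\Lambda((h,\infty))$. Now apply (5). □

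The negative parts created by narrow components will be subtracted from the wide components.

**Lemma 5.** *Let $b$ be a mixture whose mixing measure has mass in $[1/4,1]$ and is concentrated on $\{|\mu|\le R,\ t_0\le t\le R^2\}$. There are $c_1,C$, depending only on $d,R,t_0$, such that for $n\ge2$, $|\mu|\le R$ and $n^{-2/d}\le t\le t_0/4$, the function $b-c_1t^{d/2}\phi_{\mu,t}$ is a mixture of height at most $C(\log n)^{1+d/2}$.*

*Proof:* The function $G_u=u^{d/2}\phi_{\mu,u}$ increases pointwise with $u$. Choose $J\ge1$ with $2^Jt\in(t_0/4,t_0/2]$, so that $J\le C\log n$. Put $\delta=1/(2J)$. Then
$$G_{2u}-(1-\delta)^{d/2}G_u=\phi_{\delta u}*\big[(1-\delta/2)^{-d/2}G_{(2-\delta)u}-G_{(1-\delta)u}\big].$$
The bracket is nonnegative and has integral at most $(2u)^{d/2}$. So this function is a mixture of height at most $(2/\delta)^{d/2}$. Telescoping over $u=t,2t,\dots,2^{J-1}t$ and using $(1-\delta)^J\ge1/2$, we find that $G_{2^Jt}-2^{-d/2}G_t$ is a mixture of height at most $CJ^{1+d/2}$.

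Next write $b=\phi_{t_0/8}*b'$ and $G_{2^Jt}=\phi_{t_0/8}*G'$. The components of $b'$ have variances in $[7t_0/8,R^2]$, the variance of $G'$ lies in $[t_0/8,3t_0/8]$, and all means are bounded by $R$. Hence $b'\ge cG'$ everywhere, and $b-cG_{2^Jt}$ is a mixture of height at most $(t_0/8)^{-d/2}$. Take $c_1=2^{-d/2}c$. □

*Proof of Corollary 2:* In both parts we take $h^d=\min\{\alpha^2n/(BM^2),M/n\}$. Then
$$h^{3d}\le1/(Bn),\qquad(nh^d)^{-1}\le M^{-1}+B\alpha^{-2}(M/n)^2 .$$
Call a function negligible if its $L_1$ and $L_2$ norms are $O(1/n)$. We shall choose a density $g$ such that the first term of (3) is $O(1/n)$, and $Tg$ is a mixture of bounded height plus a negligible function. Since $\int Tg=1$, normalizing that mixture gives a probability measure for which the second and third terms of (3) are $O(1/M)$.

For part 1 take $B=t_0^{-d/2}$, $\alpha=1/2$, $g=f$, and integrate Lemma 4 with respect to $Q$.

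For part 2 take $B=L$ and $\alpha=(\log n)^{-1-d/2}$. Obtain $g$ from $f=g_Q$ by raising every variance below $t_n=n^{-2/d}$ to $t_n$. Then $\|g\|_\infty\le L$ and
$$\|f-g\|\le2\int_{t<t_n}t^{-d/4}dQ\le2Ln^{-1/2}.$$
The factor $(n/M)^{4\alpha/d}$ is bounded, and so is $(h^2/t)^\alpha$ for $t\ge t_n$.

Put $t_0=(2L)^{-2/d}$ and $t_1=t_0/12$. By Markov's inequality $Q(t\ge t_0)\ge1/2$, so Lemma 5 applies to
$$b=\tfrac12\int_{t\ge t_0}\phi_{\mu,t}\,dQ .$$
By Lemma 4, the contribution to $Tg$ of the components with $t>t_1$ is the sum of $b$, a mixture of bounded height, and a negligible function.

Let $t_n\le t\le t_1$. For $u\le t$, differentiation in the variance gives $|\phi_{t/2}-\phi_{t/2+u}|\le C_1(u/t)\phi_{5t/2}$. Convolving with $\phi_{\mu,t/2}$, we see that
$$\phi_{\mu,t}-\phi_{\mu,t+u}+C_1(u/t)\phi_{\mu,3t}$$
is a mixture with variance $t/2$ and mass $C_1u/t$. Put $a=C_1\int_0^t(u/t)\Lambda(du)$, which is at most $C\alpha$. By (4) and (5),
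$$T\phi_{\mu,t}=v-\Big[a\phi_{\mu,3t}+\int_t^{t_1}\phi_{\mu,t+u}\Lambda(du)\Big]-\int_{t_1}^\infty\phi_{\mu,t+u}\Lambda(du),$$
where $v$ is a mixture of height at most $Ct^{-d/2}$ and the last term is negligible. The bracket is a mixture with variances in $[t_n,t_0/4]$. Its height is at most
$$at^{-d/2}+\int_t^\infty u^{-d/2}\Lambda(du)\le C\alpha t^{-d/2}.$$

Integrating over the components, we find that $Tg$ is the sum of $b-g_S$, a mixture of bounded height, and a negligible function. Here $S$ is concentrated on $\{|\mu|\le R,\ t_n\le t\le t_0/4\}$ and $K(S)\le C\alpha$. For large $n$ we have $K(S)\le c_1$, and
$$b-g_S=\Big(1-\frac{K(S)}{c_1}\Big)b+\frac1{c_1}\int t^{-d/2}\big(b-c_1t^{d/2}\phi_{\mu,t}\big)\,dS .$$
By Lemma 5 this is a mixture of height at most $C+C\alpha(\log n)^{1+d/2}$, which is bounded. □

### 5.5 Proof of Corollary 3

Take $B=L$, $g=f$, $\alpha=\min(1/2,s/4)$, and equality for $h$ in (2). Then $h\asymp n^{-1/(2s+d)}$ and $1/M\asymp h^{s+d}$. By Theorem 1 it suffices to find a probability measure $Q$ with $\|Tf-g_Q\|\le Ch^s$ and $K(Q)\le Ch^{s-d}$.

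The Taylor polynomial $p_x$ of degree $m$ of $f$ at $x$ satisfies
$$|f(x+y)-p_x(y)|\le Cw(x)|y|^s(1+|y|)^{d+\beta},\qquad y\in\mathbf R^d. \tag{16}$$
Let $\vartheta$ be smooth and even, equal to one on $\{|\omega|\le1\}$ and to zero on $\{|\omega|\ge2\}$. Let $\sigma_j=2^{-j}\sigma_0$, where $\sigma_0\le1/2$ is a small constant, and let $n$ be so large that $h\le\sigma_0$. Decompose $Tf=\sum_{j\ge0}u_j$ with the multipliers $\vartheta(\sigma_0\omega)$ and $\vartheta(\sigma_j\omega)-\vartheta(2\sigma_j\omega)$, $j\ge1$.

If $\sigma_j<h$, then $(\sigma_j/h)^{2\alpha}u_j$ is the convolution of $f$ with a kernel $\sigma_j^{-d}\Psi(\cdot/\sigma_j)$. Here $\Psi$ lies in a fixed bounded set of Schwartz functions, and all its moments vanish. By (16), $|u_j|\le Ch^{2\alpha}\sigma_j^{s-2\alpha}w$. These terms sum to at most $Ch^sw$. This also shows that $f\in H^{2\alpha}$.

If $\sigma_j\ge h$, write $u_j=\phi_{\sigma_j^2}*\kappa_j$. The deconvolution multiplies the compactly supported Fourier transform of the rescaled kernel by $\exp(|\omega|^2/2)$, so the same argument applies. For $j=0$ the kernel has integral one. We obtain
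$$|\kappa_j|\le C\sigma_j^sw\quad(j\ge1),\qquad|\kappa_0-f|\le C\sigma_0^{\min(s,1)}w,$$
with $C$ independent of $\sigma_0$.

For $0\le u\le1/2$ put $b_u=\int_1^\infty\phi_{t-u}\,t^{-1-\beta/2}dt$. Then $cw\le b_u\le Cw$, and $\phi_u*b_u=b_0$ for $u>0$. Choose $a_j=C\sigma_j^s$ so that $\kappa_j+a_jb_{\sigma_j^2}\ge0$. Let $a$ be the sum of the $a_j$ over $j\ge1$ with $\sigma_j\ge h$, so that $a\le C\sigma_0^s$. Since $f\ge w/L$, we have $\kappa_0-ab_{\sigma_0^2}\ge0$ when $\sigma_0$ is small. Therefore
$$\sum_{\sigma_j\ge h}u_j=\phi_{\sigma_0^2}*(\kappa_0-ab_{\sigma_0^2})+\sum_{j\ge1,\ \sigma_j\ge h}\phi_{\sigma_j^2}*(\kappa_j+a_jb_{\sigma_j^2})$$
is a mixture. Its mass is one, because $\int\kappa_0=1$ and $\int\kappa_j=0$ for $j\ge1$. As $s<d$, its height is at most
$$\sigma_0^{-d}+C\sum_{\sigma_j\ge h}\sigma_j^{s-d}\le Ch^{s-d}.\qquad\square$$

## 6 Discussion

With a bounded dictionary the fixed weights are a computational convenience. With the full Gaussian dictionary they provide the regularization. The variance term is then that of a kernel estimator with $h^d\asymp n/M^2$, although no bandwidth appears in the algorithm.

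Several questions remain open. Theorem 2 concerns an average over the stages, and we have not proved the lower bound for each individual $M$. We do not know whether the logarithm in Corollary 2 is needed. The restriction $s<d$ in Corollary 3 comes from the approximation term $K(Q)/M$. The best $M$ depends on the class, and we have not analyzed a data-driven choice. Finally, the constants depend on $d$, the components are spherical, and each stage requires a global maximization over $d+1$ parameters.

## Appendix A: Proof of (13)

It suffices to show that $P(|U|>z)\le C(V/z^2)^5$ for $z\ge5$, because
$$E\,U^21\{|U|>\tau\}=\tau^2P(|U|>\tau)+\int_\tau^\infty2zP(|U|>z)\,dz .$$

If $V\ge\sqrt z$, Bernstein's inequality bounds the probability by $2e^{-z^2/(4V)}+2e^{-3z/4}$. Both terms are at most $C(V/z^2)^5$, the second because $V/z^2\ge z^{-3/2}$.

If $V<\sqrt z$, Bennett's inequality gives the bound
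$$2(eV/z)^z\le2(V/z^2)^5(ez)^5(e/\sqrt z)^{z-5}\le C(V/z^2)^5.\qquad\square$$

## Appendix B: Proof of Proposition 2

Let $\sigma^{3d}=1/n$. Choose $2J$ distinct points $\mu_{i,0},\mu_{i,1}$, $i\le J$, in the unit ball from the lattice $a\sigma\mathbf Z^d$, with $c\sigma^{-d}\le J\le\sigma^{-d}$. For $\theta\in\{0,1\}^J$ put
$$f_\theta=(1-J\sigma^{2d})\phi_1+\sigma^{2d}\sum_{i=1}^J\phi_{\mu_{i,\theta_i},\sigma^2}.$$
The height is at most $1+J\sigma^d\le2$, so $f_\theta\in\mathcal F(R,L)$.

The normalized Gram matrix of the narrow components has entries $\exp\{-|\mu-\mu'|^2/(4\sigma^2)\}$. For a large constant $a=a(d)$ its off-diagonal row sums are at most $1/2$. Hence $\|f_\theta-f_{\theta'}\|^2$ is at least $c\sigma^{3d}$ times the Hamming distance between $\theta$ and $\theta'$.

For large $n$ we have $f_\theta\ge\phi_1/2$. If $\theta$ and $\theta'$ differ in one coordinate, then
$$\chi^2(f_\theta,f_{\theta'})\le2\int(f_\theta-f_{\theta'})^2/\phi_1\le C\sigma^{3d}=C/n .$$
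The $\chi^2$ divergence of the two product measures is therefore bounded. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\theta$ then has worst-case expected Hamming error at least $cJ$. Applying this to the $f_\theta$ nearest to $\tilde f$ gives the lower bound $cJ\sigma^{3d}\ge cn^{-2/3}$. □

## References

Barron, A. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, *39*, 930–945.

Barron, A., Cohen, A., Dahmen, W., & DeVore, R. (2008). Approximation and learning by greedy algorithms. *Ann. Statist.*, *36*, 64–94.

Donoho, D. L., & Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.*, *26*, 879–921.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G., & Picard, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.*, *24*, 508–539.

Giard, R., De Castro, Y., & Marteau, C. (2025). Gaussian mixture model with unknown diagonal covariances via continuous sparse regularization. arXiv:2509.12889.

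Jones, L. K. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Ann. Statist.*, *20*, 608–613.

Kiefer, J., & Wolfowitz, J. (1956). Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. *Ann. Math. Statist.*, *27*, 887–906.

Klemelä, J. (2007). Density estimation with stagewise optimization of the empirical risk. *Mach. Learn.*, *67*, 169–195.

Kruijer, W., Rousseau, J., & van der Vaart, A. (2010). Adaptive Bayesian density estimation with location-scale mixtures. *Electron. J. Statist.*, *4*, 1225–1257.

Li, J., & Barron, A. (2000). Mixture density estimation. In *Advances in Neural Information Processing Systems* (vol. 12). MIT Press.

Maugis-Rabusseau, C., & Michel, B. (2013). Adaptive density estimation for clustering with Gaussian mixtures. *ESAIM: Probab. Statist.*, *17*, 698–724.

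Meyer, Y. (1992). *Wavelets and operators*. Cambridge University Press.

Naito, K., & Eguchi, S. (2013). Density estimation with minimization of U-divergence. *Mach. Learn.*, *90*, 29–57.

Nishida, K., & Naito, K. (2021). Kernel density estimation by stagewise algorithm with a simple dictionary. arXiv:2107.13430.

Polyanskiy, Y., & Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Rakhlin, A., Panchenko, D., & Mukherjee, S. (2005). Risk bounds for mixture density estimation. *ESAIM: Probab. Statist.*, *9*, 220–229.

Saha, S., & Guntuboyina, A. (2020). On the nonparametric maximum likelihood estimator for Gaussian location mixture densities with application to Gaussian denoising. *Ann. Statist.*, *48*, 738–762.

Tsybakov, A. B. (2009). *Introduction to nonparametric estimation*. Springer.
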